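# How Many Attention Heads Does Bayesian Model Averaging Need? Regret, Sign Changes, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model of Zhang et al. (2023), Bayesian Model Averaging (BMA) is computed by a kernel ridge variant of attention, which they relate to softmax attention on long prompts. We ask what it takes for this relation to hold at the accuracy of BMA itself: (a) What is the In-Context Learning (ICL) regret of a layer with $h$ softmax heads? (b) How many heads match the regret of BMA? (c) Do general query and key matrices help? We work with the Gaussian RBF kernel and $T$ uniform keys on the unit sphere of $\mathbb R^d$. For (a), we determine the optimal regret of heads that differ in temperature, up to constants independent of both $h$ and $T$. For fixed $h$ it is $T^{-4h/(4h+d-1)}$. For (b), we show that the threshold for such heads is $(1+o(1))\log T/\log\log T$, and we identify the critical window. For (c), we prove that arbitrary query and key matrices improve neither the exponent nor the order of the threshold.

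## 1 Introduction

A leading explanation of ICL is that a pretrained transformer averages over hidden concepts according to their posterior. Zhang et al. (2023) connect this explanation to the architecture. In their Gaussian linear model, the BMA prediction is an attention-like map $\mathtt{attn}_\dagger$, and their Proposition 4.3 states that $\mathtt{attn}_\dagger$ and softmax attention have proportional limits as the prompt grows.

Such a statement requires the temperature to vary with the prompt length, as we recall in Section 4. Even then, it says only that two estimators are consistent. The appeal of BMA is its regret, which is nearly $1/T$, whereas a single softmax head is a kernel smoother and suffers from the curse of dimensionality. The transformer of Zhang et al. (2023), however, sums several heads, and their biases can cancel. This suggests three questions. **(a)** What is the ICL regret of $h$ softmax heads in their model? **(b)** How many heads are needed to match BMA? **(c)** Can general query and key matrices do better than a choice of temperatures?

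To answer **(a)**, we prove that the best regret of $h$ heads with tuned temperatures has order

$$\frac{h^{d-1}}{T}\Big(\frac{T}{h^h}\Big)^{\frac{d-1}{4h+d-1}},$$

uniformly over all $h$ with $h^h\le T$ (Theorem 4.2). Each head removes exactly two further orders of bias.

To answer **(b)**, we compare this formula with the regret of BMA. No fixed number of heads suffices, and the two regrets first have the same order at about $\log T/\log\log T$ heads (Corollary 4.3).

To answer **(c)**, we let each head attend in an arbitrary direction at an arbitrary temperature. Although each head then has $d^2$ score parameters instead of one, the exponent is unchanged, and so is the order of the threshold (Theorem 5.1). The reason is that every one-dimensional marginal of a sum of $h$ exponentials on the sphere changes sign at most $2h-2$ times (Proposition 5.3).

## 2 Related Work

**In-Context Learning.** The map $\mathtt{attn}_\dagger$ also appears in Zhang et al. (2022) and Garnelo and Czarnecki (2023). Collins et al. (2024) and Shen et al. (2025) study softmax attention as a kernel smoother, and Bruno et al. (2026) derive its long-context scaling limits. Benefits of several heads in linear regression are shown by Cui et al. (2024) and He et al. (2025). Deep transformers can approximate Gaussian process prediction (Cheng et al., 2024; Kang et al., 2026) and attain nonparametric minimax rates (Ching et al., 2026). Those constructions iterate over layers. We determine what one layer achieves as a function of its number of heads.

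**Higher-Order Kernels.** Cancelling bias by combining bandwidths is the generalized jackknife (Schucany and Sommers, 1977; Härdle, 1986), and its Gaussian limit appears in Wand and Schucany (1990). For fixed $h$, our upper bound is an instance of this idea. The link between the order of a kernel and its sign changes is also classical (Gasser et al., 1985). Our contributions are the finite-sample lower bounds over all temperatures and all score matrices, and bounds that remain sharp when $h$ grows with $T$.

**Mixture Models.** Kalai et al. (2010) use the heat equation to show that a nonzero combination of $h$ univariate Gaussians with distinct variances has at most $2h-2$ zeros. Proposition 5.3 is a spherical counterpart with a different proof. Comparing measures through Newton interpolation follows Wu and Yang (2020).

## 3 Preliminary

**Notation.** Fix $d\ge2$ and put $n=d-1$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform distribution. Constants $C,c>0$, including those in $\asymp$, depend only on $d$ and the model parameters $\tau,\sigma$ below. We always assume that $T$ exceeds such a constant. Define

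$$h_T=\max\{h\in\mathbb N:h^h\le T\}=(1+o(1))\frac{\log T}{\log\log T},\qquad M_\theta=h\Big(\frac T{h^{\theta h}}\Big)^{\frac1{4h+n}}\quad(\theta=1,2).$$

We will often use that $C^{h}=T^{o(1)}$ for $h\le h_T$.

**Gaussian Linear Model.** Let $\mathfrak K(k,k')=\exp(-\|k-k'\|^2/2\tau)$, with feature map $\phi$. A standard Gaussian concept $z$ defines $f=z\phi$, a centered Gaussian process with covariance $\mathfrak K$. The query $q$ and the keys $k_1,\dots,k_T$ have law $\mu$, and

$$v_i=f(k_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2),\quad\sigma>0.$$

The concept, query, keys and noises are independent. This is one value coordinate of the model in Section 4.1 of Zhang et al. (2023), with uniform keys. Stacking keys and values in $K$ and $V$, the BMA prediction of $f(q)$ is

$$\mathtt{attn}_\dagger(q,K,V)=V^\top\big(\mathfrak K(K,K)+\sigma^2I\big)^{-1}\mathfrak K(K,q).$$

**Multi-Head Attention.** With $\mathtt{attn}(q,K,V)=V^\top\mathtt{softmax}(Kq)$, a layer with $h$ heads outputs

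$$\mathtt{mha}(q,K,V)=\sum_{j=1}^hc_j\,\mathtt{attn}(A_jq,K,V).\tag{3.1}$$

Here $A_j\in\mathbb R^{d\times d}$ is the product of the key and query matrices, and $c_j\in\mathbb R$ is the value weight. These parameters are deterministic and may depend on $T$. We impose only the mild bound $|c_j|\le\exp(\log^3T)$. The heads are *isotropic* if $A_j=\beta_jI$ with $\beta_j\in\mathbb R$.

**ICL Regret.** The *regret at length $T$* of a prediction $\hat y$ is $\mathcal E(\hat y)=\mathbb E(\hat y-f(q))^2$. The expected log-loss of the density $N(\hat y,\sigma^2)$ exceeds that of the true concept by $\mathcal E(\hat y)/2\sigma^2$. Averaging over lengths thus gives the expected ICL regret in Section 6 of Zhang et al. (2023).

We write $\mathcal E_\dagger$ for the regret of BMA, $\mathcal E_h$ for the infimum over (3.1), and $\mathcal E_h^{\rm iso}$ for the infimum over isotropic heads. Since BMA is a conditional expectation,

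$$\mathbb E(\mathtt{mha}-\mathtt{attn}_\dagger)^2=\mathcal E(\mathtt{mha})-\mathcal E_\dagger.\tag{3.2}$$

## 4 Bayesian Model Averaging via Multi-Head Attention

We begin with the benchmark, whose order is governed in the standard way by the spectrum of the kernel.

**Proposition 4.1 (Regret of BMA).** *We have $\mathcal E_\dagger\asymp h_T^n/T$.*

In particular, $\mathtt{attn}_\dagger$ converges to $f(q)$ in mean square. By the law of large numbers, $\mathtt{attn}(q,K,V)$ instead converges to $\sum_\ell \rho_\ell(1)f_\ell(q)/\rho_0(1)$. Here $f_\ell$ is the spherical harmonic component of degree $\ell$, and the multipliers $\rho_\ell(1)$ are strictly decreasing (Lemma D.1). Hence the two limits are not proportional at a fixed temperature. Our main theorem shows what tuned temperatures and further heads achieve.

**Theorem 4.2 (Regret of $h$ Isotropic Heads).** *Uniformly over $1\le h\le h_T$,*

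$$\mathcal E_h^{\rm iso}\asymp\frac{M_1^n}{T}=\frac{h^n}T\Big(\frac T{h^h}\Big)^{\frac n{4h+n}}.$$

*For $h\ge h_T$, we have $\mathcal E^{\rm iso}_h\asymp\mathcal E_\dagger$. The lower bound holds even if $c_j$ and $\beta_j$ are arbitrary functions of the query and the keys.*

For example, when $d=17$, one head has regret of order $T^{-1/5}$, four heads reach $T^{-1/2}$, and twelve reach $T^{-3/4}$. By (3.2), these are also the orders of the smallest mean squared distance to $\mathtt{attn}_\dagger$.

The optimal layer uses $h$ nearby temperatures. It reads off the first $h-1$ derivatives of attention in the inverse temperature and combines them to cancel the bias. The main difficulty is that each head has its own random normalizer, whose fluctuations this combination could amplify exponentially in $h$. We show that they cost only a constant factor.

**Corollary 4.3 (Number of Heads Needed for BMA).** *For a sequence $h=h(T)$, we have $\mathcal E_h^{\rm iso}=O(\mathcal E_\dagger)$ if and only if*

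$$h\ge h_T-O\big(h_T/\log h_T\big).$$

*If $h/h_T\to a\in(0,1)$, then $\mathcal E_h^{\rm iso}/\mathcal E_\dagger=(\log T)^{n(1-a)/(4a)+o(1)}$.*

Thus **one softmax layer matches BMA to within the order of the posterior uncertainty**, and isotropic heads do so exactly from this threshold on. The proofs for this section are in Appendix B.

## 5 ICL Regret with General Heads

A general head need not be centered at the query. Shifted heads can form finite differences, and sharp heads can select individual keys. Neither ability changes the rate.

**Theorem 5.1 (Regret of $h$ General Heads).** *There is $c>0$ such that, for all $1\le h\le c\,h_T$,*

$$c\,h^{-n/4}\,\frac{M_1^n}T\ \le\ c\,\frac{M_2^n}T\ \le\ \mathcal E_h\ \le\ C\,\frac{M_1^n}T .$$

**Corollary 5.2.** *For every fixed $h$, the regret $\mathcal E_h$ has order $T^{-4h/(4h+d-1)}$. Moreover, $\mathcal E_h/\mathcal E_\dagger$ is bounded for $h\ge h_T$ and tends to infinity for $h\le c\,h_T$.*

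No bound on the matrices $A_j$ is assumed. The lower bound rests on the following fact.

**Proposition 5.3 (Sign Changes).** *Let $W(k)=\sum_{j=1}^hc_je^{a_j\cdot k}$ with $a_j\in\mathbb R^d$ and $c_j\in\mathbb R$. For every $e\in\mathbb S$, the function $s\mapsto\mathbb E_\mu[W(k)\mid e\cdot k=s]$ changes sign at most $2h-2$ times on $(-1,1)$.*

Because keys have unit norm, $a\mapsto e^{a\cdot k}$ solves $\Delta u=u$. The heads therefore act as $h$ point sources of an elliptic equation, and the maximum principle limits the sign pattern they can create. The proofs for this section are in Appendix C.

# Appendix

## A Conclusion

In the Gaussian RBF model with uniform keys and fixed dimension, one softmax layer needs order $\log T/\log\log T$ heads to match the regret of BMA. Our results concern the best parameters and do not address training. We leave open the leading constant of the threshold for general heads, and whether more heads can drive $\mathcal E_h/\mathcal E_\dagger$ to one.

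## B Proofs for Section 4

### B.1 Properties of the Prior

Expanding the kernel on $\mathbb S$ gives

$$f(k)=e^{-1/2\tau}\sum_{j\ge0}\frac{\langle z_j,k^{\otimes j}\rangle}{\sqrt{\tau^jj!}},$$

with independent standard Gaussian tensors $z_j$. For a signed measure $\nu$, put $\|\nu\|_*^2=\mathbb E(\int f\,d\nu)^2$. The $j$-th term alone shows that $|\int(e\cdot k)^jd\nu|\le C^{j+1}\sqrt{j!}\,\|\nu\|_*$ for $e\in\mathbb S$. Hence, for $s_1,\dots,s_j\in[-1,1]$,

$$\Big|\int\prod_{i\le j}(e\cdot k-s_i)\,d\nu\Big|\le C^{j+1}\sqrt{j!}\,\|\nu\|_*.\tag{B.1}$$

Fix $q$. The variable $x=1-q\cdot k$ has law

$$\gamma(dx)=x^\alpha u(x)\,dx\ \text{ on }[0,2],\qquad \alpha=n/2-1,\quad u(x)=c_d(2-x)^\alpha.$$

Let $\bar f(x)$ be the average of $f(k)$ given $x$. The tensor $\mathbb E[k^{\otimes j}\mid x]$ is a polynomial of degree at most $j$, with norm at most one on $[0,2]$. By Bernstein's growth inequality for polynomials, its norm is at most $7^j$ for complex $x$ with $|1-x|\le3$. Thus $f$ on $\mathbb S$, and $\bar f$ on that disc, are bounded by

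$$S=1+\sum_j7^j\|z_j\|/\sqrt{\tau^jj!},$$

which has finite moments of all orders.

Only terms with $j\ge h$ contribute to $\bar f^{(h)}$. Cauchy's estimate therefore gives $\mathbb E(\bar f^{(h)}(x)/h!)^2\le\sum_{j\ge h}49^j/(\tau^jj!)$ on $[0,2]$. So the remainder $r_h$ of the degree $h-1$ Taylor polynomial of $\bar f$ at zero satisfies

$$\mathbb E\,r_h(x)^2\le C^hh^{-h}x^{2h},\qquad x\in[0,2].\tag{B.2}$$

Finally, the definition of $M_\theta$ is equivalent to

$$h^{\theta h}(M_\theta/h)^{4h}=Th^n/M_\theta^n.\tag{B.3}$$

### B.2 Proof of the Upper Bound in Theorem 4.2

Let $h\le h_T$ and $\beta=C_0M_1^2/h$, where $C_0$ is a large constant. Then

$$C_0h\le\beta\le C_0T^{2/(n+4)},\qquad\beta^h\le C_0^hT.\tag{B.4}$$

The constants in Steps 1, 3 and 4 do not depend on $C_0$ once it is large enough. We fix $q$ throughout.

**Step 1: Construct a kernel that reproduces polynomials.**

For polynomials $Q(x)=\sum_{j<h}Q_j(\beta x)^j/j!$, define

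$$\|Q\|_\gamma^2=\int Q^2e^{-\beta x}d\gamma,\qquad\|Q\|_{\rm L}^2=\int_0^\infty Q^2x^\alpha e^{-\beta x}dx.$$

An orthonormal basis for the second norm is given by the Laguerre polynomials

$$\beta^{n/4}\Big(\frac{i!}{\Gamma(i+\alpha+1)}\Big)^{1/2}\sum_{j\le i}\binom{i+\alpha}{i-j}\frac{(-\beta x)^j}{j!},\qquad i<h.$$

The Cauchy–Schwarz inequality yields

$$Q(0)^2\le C(\beta h)^{n/2}\|Q\|_{\rm L}^2,\qquad|Q_j|\le C^h\beta^{n/4}\|Q\|_{\rm L}.$$

Since $(\beta x)^j/j!\le4^je^{\beta x/4}$, we also have $|Q(x)|\le C^h\beta^{n/4}e^{\beta x/4}\|Q\|_{\rm L}$ for $x\ge0$. As $\beta\ge C_0h$, the range $x\ge1$ contributes at most half of $\|Q\|_{\rm L}^2$. Consequently $\|Q\|_{\rm L}\le C\|Q\|_\gamma$.

Let $P$ represent evaluation at zero for the norm $\|\cdot\|_\gamma$, and put $W(x)=P(x)e^{-\beta x}$. Then $\int WQ\,d\gamma=Q(0)$ whenever $\deg Q<h$. The bounds above give

$$\int W^2d\gamma\le\|P\|_\gamma^2\le C(\beta h)^{n/2},\qquad|P_j|\le C^h\beta^{n/2},\qquad\sup_{x\ge1}|W(x)|\le1.\tag{B.5}$$

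**Step 2: Realize the kernel with $h$ heads.**

Put $x_i=1-q\cdot k_i$. For complex $b$, define

$$\hat Z(b)=\frac1T\sum_ie^{-bx_i},\quad\hat N(b)=\frac1T\sum_ie^{-bx_i}v_i,\quad Z(b)=\int e^{-bx}d\gamma,\quad N(b)=\int e^{-bx}\bar f\,d\gamma.$$

Let $F=\hat N/\hat Z$ and $m=N/Z$. For real $b$, we have $F(b)=\mathtt{attn}(bq,K,V)$. Define the linear functional

$$\Lambda[G]=P(-\partial_b)G\big|_{b=\beta},\qquad\text{so that}\qquad\Lambda[e^{-bx}]=W(x).$$

Our prediction is $\hat y=\Lambda[ZF]$. By Leibniz's rule, (B.4) and (B.5),

$$\hat y=\sum_{j<h}\lambda_j\frac{F^{(j)}(\beta)}{j!},\qquad|\lambda_j|\le C^h\beta^{h+n/2}\le T^3,$$

with deterministic $\lambda_j$ that do not depend on $q$.

For $|\mathrm{Im}\,b|\le1/2$ we have $|\hat Z(b)|\ge\cos(1)\hat Z(\mathrm{Re}\,b)$, so $|F(b)|\le2\max_i|v_i|$. Cauchy's estimate gives

$$|\hat y|\le T^4\max_i|v_i|.\tag{B.6}$$

Replace each $F^{(j)}(\beta)/j!$ by the divided difference at $\beta,\beta+T^{-10},\dots,\beta+jT^{-10}$. By the same estimate, this changes $\hat y$ by at most $T^{-6}\max_i|v_i|$, which is negligible. The result is an isotropic layer with $h$ heads and $|c_j|\le T^{20h}\le\exp(\log^3T)$. It therefore suffices to bound $\mathcal E(\hat y)$.

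With $D=\hat Z/Z-1$ and $Y=(\hat N-m\hat Z)/Z$, we decompose

$$\hat y-f(q)=\underbrace{\Lambda[N]-f(q)}_{\rm(I)}+\underbrace{\Lambda[\hat N-m\hat Z]}_{\rm(II)}-\underbrace{\Lambda\Big[\frac{ZYD}{1+D}\Big]}_{\rm(III)}.$$

We have $Z(\beta)\asymp\beta^{-n/2}$, and $|Z'(b)|\le C\beta^{-n/2-1}$ for $\mathrm{Re}\,b\ge\beta/2$. Hence there is a constant $c_1\le1/4$ such that $|Z(b)|\asymp\beta^{-n/2}$ and $|m(b)|\le CS$ on the disc $|b-\beta|\le2c_1\beta$. If $G$ is holomorphic on $|b-\beta|\le c_1\beta$, then (B.5) and Cauchy's formula give

$$|\Lambda[G]|\le C^h\beta^{n/2}\operatorname*{avg}_{|b-\beta|=c_1\beta}|G(b)|.\tag{B.7}$$

**Step 3: Bound the bias (I).**

Since $\bar f(0)=f(q)$, the reproducing property gives ${\rm(I)}=\int Wr_h\,d\gamma$. By (B.2) and (B.5),

$$\mathbb E{\rm(I)}^2\le\|P\|_\gamma^2\,C^hh^{-h}\,Z(\beta/2)\sup_{x\ge0}x^{2h}e^{-\beta x/2}\le C^hh^{-h}(h/\beta)^{2h}.$$

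By (B.3), this is at most $M_1^n/T$ when $C_0^2\ge C$.

**Step 4: Bound the linear fluctuation (II).**

Given $f$, term (II) averages the independent centered variables $W(x_i)v_i-J(x_i)$, where $J(x)=\Lambda[m(b)e^{-bx}]$. Applying (B.7) directly to $J$ would lose a factor $C^h$. We instead write $m$ as a Laplace transform, up to a small error.

For $g(x)=\sum_jg_jx^j$ holomorphic on $|x|<2$, define a measure on $[0,1]$ by

$$\tilde g=\Gamma(\alpha+1)g_0\delta_0+\sum_{j\ge1}g_j\frac{\Gamma(\alpha+1+j)}{(j-1)!}y^{j-1}dy.$$

The beta integral shows that $x^\alpha g(x)=\big(x^\alpha/\Gamma(\alpha+1)\big)*\tilde g$ on $(0,1]$.

The measure $\tilde u$ is a nonzero atom at zero plus a bounded density. It has a convolution inverse of the same form on $[0,1]$, given by the Neumann series. Indeed, the $j$-fold convolution of a density bounded by $C$ is bounded there by $C^j/(j-1)!$.

Let $\eta$ be the restriction of $\widetilde{\bar fu}*\tilde u^{-1}$ to $[0,1]$. Then

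$$\eta=f(q)\delta_0+\eta_1(y)\,dy,\qquad|\eta_1|\le CS,\qquad\eta*\gamma=\bar f\gamma\ \text{ on }[0,1].$$

The measure $\bar f\gamma-\eta*\gamma$ is supported on $[1,3]$ and has total variation at most $CS$. Thus $m(b)=\int e^{-by}d\eta+O(S\beta^{n/2}e^{-\beta/2})$ on the disc. Applying (B.7) only to this error, and using $\beta\ge C_0h$, we obtain

$$|J(x)|\le CS\Big(1+|W(x)|+\int_x^{x+1}|W(y)|\,dy\Big),\qquad x\in[0,2].$$

The part of the integral beyond $y=1$ is at most one. For $x<1$,

$$\Big(\int_x^1|W|\,dy\Big)^2\le\max(1,x^{-\alpha})\int_0^1W^2y^\alpha dy,$$

and $\max(1,x^{-\alpha})$ is $\gamma$-integrable. Hence $\int J^2d\gamma\le CS^2(\beta h)^{n/2}$, and

$$\mathbb E{\rm(II)}^2\le C(\beta h)^{n/2}/T=CC_0^{n/2}M_1^n/T.$$

**Step 5: Bound the remainder (III).**

Put $\zeta=\beta^{n/2}/T\le CT^{-4/(n+4)}$. Fix $b$ with $|b-\beta|\le2c_1\beta$. Given $f$, both $D(b)$ and $Y(b)$ are averages of independent centered variables with $p$-th absolute moments at most $C_pS^p\beta^{(p-1)n/2}$. Rosenthal's inequality gives, for $p\ge2$,

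$$\mathbb E|D(b)|^p+\mathbb E|Y(b)|^p\le C_p(\zeta^{p/2}+\zeta^{p-1})\le C_p\zeta^{p/2}.$$

Let $\Omega$ be the event that $|D|\le1/2$ on $|b-\beta|\le c_1\beta$. Cauchy's formula on the larger circle gives $\mathbb P(\Omega^c)\le C_p\zeta^{p/2}$. For a large constant $p$, (B.6) and the Cauchy–Schwarz inequality show that $\Omega^c$ contributes at most $1/T$ to $\mathcal E(\hat y)$. On $\Omega$, (B.7) applies to (III) and gives

$$\mathbb E\big[{\rm(III)}^2\mathbf 1_\Omega\big]\le C^h\zeta^2\le\zeta\le CM_1^n/T.$$

Adding these bounds proves $\mathcal E_h^{\rm iso}\le CM_1^n/T$. ∎

### B.3 Proof of Proposition 4.1

At $h=h_T$ we have $T/h^h\le e(h+1)$, so $M_1\le2h_T$. Appendix B.2 then gives $\mathcal E_\dagger\le\mathcal E^{\rm iso}_{h_T}\le Ch_T^n/T$.

The lower bound is that of Opper and Vivarelli (1999). The coefficient of $f$ on a normalized spherical harmonic $H$ of degree $\ell$ has variance $\kappa_\ell=e^{-1/\tau}\rho_\ell(1/\tau)$. Even if all other coefficients are revealed, its posterior variance is $(\kappa_\ell^{-1}+\sigma^{-2}\sum_iH(k_i)^2)^{-1}$. By Jensen's inequality, this has mean at least $(\kappa_\ell^{-1}+T/\sigma^2)^{-1}$.

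Lemma D.1 gives $\kappa_\ell\ge1/T$ for $\ell\le h_T/2$. Summing over the at least $ch_T^n$ harmonics of these degrees proves the claim. It also proves Theorem 4.2 for $h\ge h_T$. ∎

### B.4 Proof of the Lower Bound in Theorem 4.2

Given the query and the keys, the layer outputs $\sum_iw_iv_i$. Its conditional regret is

$$\varrho^2=\|\nu\|_*^2+\sigma^2\|w\|_2^2,\qquad\nu=\sum_iw_i\delta_{k_i}-\delta_q.$$

**Step 1: Choose a test function.**

Let $U$ have a smooth rotation-invariant density supported in the unit ball of $\mathbb R^d$. For a deterministic $M\ge h$, put

$$\chi(k)=\mathbb E_U\cos\big(MU\cdot(k-q)\big)=\mathbb E_U\cos\Big(MU_1\sqrt{2(1-q\cdot k)}\Big).$$

Then $\chi(q)=1$, and rapid decay of the characteristic function of $U$ gives $\int\chi^2d\mu\le CM^{-n}$. With probability at least $9/10$,

$$\textstyle\sum_i\chi(k_i)^2\le CT/M^n.\tag{B.8}$$

**Step 2: Use the sign pattern.**

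For isotropic heads, $w_i=\sum_jc_j'e^{\beta_jq\cdot k_i}$, where $c_j'$ absorbs the normalizer. A sum of $h$ real exponentials in $s=q\cdot k$ vanishes identically or has at most $h-1$ zeros. Take as nodes its sign changes in $(-1,1)$ together with $s=1$, which removes the atom at $q$. Lemma D.2 then applies with $e=q$, at most $h$ nodes, and $\epsilon=0$.

Poisson's integral for Bessel functions gives $|\partial_x^j\cos\sqrt x|\le j!/(2j)!$ for $x\ge0$. Writing $\chi(k)=g(q\cdot k)$, we therefore have $\|g^{(j)}\|_\infty/j!\le(2M^2)^j/(2j)!$. These numbers sum to at most $e^{2h}(M/h)^{2h}$ over $j\le h$. By (B.1),

$$\Big|\int\chi\,d\nu\Big|\le C^hh^{h/2}(M/h)^{2h}\varrho.$$

**Step 3: Optimize the scale.**

Since $1=\sum_iw_i\chi(k_i)-\int\chi\,d\nu$, the following holds with $\theta=1$ and probability at least $1/2$:

$$1\le C\varrho^2\Big(\frac T{M^n}+C^hh^{\theta h}\Big(\frac Mh\Big)^{4h}\Big).\tag{B.9}$$

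Take $M=c_2M_\theta$, with $c_2$ so small that $(Cc_2^4)^hh^n\le1$ for all $h$. If $M\ge h$, then (B.3) bounds the bracket by $CT/M_\theta^n$, so $\mathbb E\varrho^2\ge cM_\theta^n/T$. If $M<h$, then $M_\theta\le Ch_T$, and the same conclusion follows from Proposition 4.1. ∎

### B.5 Proof of Corollary 4.3

We may assume $h=ah_T$ with $0<a\le1$. Theorem 4.2 and Proposition 4.1 give

$$\frac1n\log\frac{\mathcal E^{\rm iso}_h}{\mathcal E_\dagger}=\log a+\frac{\log T-h\log h}{4h+n}+O(1).$$

The numerator lies between $(1-a)h_T\log h_T$ and $(h_T+1-h)(1+\log(h_T+1))$. The upper estimate shows that the ratio is bounded when $1-a=O(1/\log h_T)$.

Conversely, since $\log a\ge-(1-a)/a$, the right-hand side is at least

$$\frac{1-a}a\Big(\frac{\log h_T}{4+n}-1\Big)-C.$$

Boundedness therefore forces $1-a=O(1/\log h_T)$. If $a$ converges in $(0,1)$, the two estimates agree to first order. As $\log h_T\sim\log\log T$, the last claim follows. ∎

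## C Proofs for Section 5

### C.1 Proof of Proposition 5.3

**Step 1: Move the sources to a sphere.**

Take $R>\max_j\|a_j\|$. Let $G$ be the Dirichlet Green's function of $1-\Delta$ on the ball of radius $R$. Let $\Pi(a,y)$ be its Poisson kernel at the boundary point $Ry$, relative to $\mu(dy)$. Put

$$\Phi=\sum_jc_jG(\cdot,a_j),\qquad\psi=\sum_jc_j\Pi(a_j,\cdot).$$

Then $\psi$ is a positive multiple of the inward normal derivative of $\Phi$. Since $a\mapsto e^{a\cdot k}$ solves $\Delta u=u$,

$$W(k)=\int e^{Ry\cdot k}\psi(y)\,d\mu(y),\qquad\text{so}\qquad W_\ell=\rho_\ell(R)\psi_\ell.\tag{C.1}$$

**Step 2: Count the sign changes of the marginals of $\psi$.**

Average $\Phi$ and $\psi$ over the orthogonal maps that fix $e$. The averages $\bar\Phi$ and $\bar\psi$ live on a planar half-disc and on its boundary arc, respectively. Merge sources in the same orbit, and discard those with total coefficient zero.

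Each remaining orbit is finite or is a sphere of codimension two, so its potential diverges on it. Thus $\bar\Phi$ tends to $+\infty$ or $-\infty$ at each of at most $h$ source points of the half-disc. We assign it that value there.

Every component of $\{\bar\Phi>0\}$ contains a source. Otherwise $\bar\Phi$ would have a positive local maximum inside the ball, contradicting $\Delta\bar\Phi=\bar\Phi$. The same holds for $\{\bar\Phi<0\}$. Hence there are at most $h$ components in total.

Suppose that $\bar\psi$ alternates in sign at $r$ successive points of the arc. Label each point by the component that contains a short radial segment ending there. Adjacent labels differ. No two labels occur in the order $a,b,a,b$, since disjoint paths in a disc cannot join interlaced pairs of boundary points. A word on $h$ letters with these two properties has length at most $2h-1$ (Davenport and Schinzel, 1965). So $\bar\psi$ has at most $2h-2$ sign changes.

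**Step 3: Let $R\to\infty$.**

By Lemma D.1, $\rho_0(R)/\rho_\ell(R)$ decreases to one. Hence $\rho_0(R)\psi\to W$ in $L^2(\mu)$, by (C.1) and dominated convergence. Along a subsequence, the marginals converge almost everywhere. The marginal of $W$ is continuous, so it inherits the bound. ∎

### C.2 A Supremum Bound for Exponential Sums

Fix constants $b_1,b_2$ with $2/(n+4)<b_1<b_2<2/n$.

**Lemma C.1.** *Let $h\le h_T$ and $T^{b_1}\le B\le T^{b_2}$. If $W=\sum_{j\le h}c_je^{a_j\cdot k}$ with $\|a_j\|\le B$ and arbitrary real $c_j$, then*

$$\|W\|_\infty^2\le CB^{n/2}(\log T)^{2n}\|W\|^2_{L^2(\mu)}.$$

*Proof.* Use (C.1) with $R=2B$. The addition formula gives $\psi_\ell(e)=N_\ell\int\mathcal P_\ell(e\cdot y)\psi(y)\,d\mu$. Here $N_\ell\le(\ell+1)^d$, and $\mathcal P_\ell$ is a polynomial of degree $\ell$ bounded by one on $[-1,1]$. Markov's polynomial inequality gives $\|\mathcal P_\ell^{(j)}\|_\infty\le\ell^{2j}$.

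By Step 2 above, Lemma D.2 applies to $\psi\mu$ with at most $2h$ nodes and $\epsilon=0$. Its polynomials $p_j$ have degree at most $2h$, so $|\int p_j\psi\,d\mu|\le2^j\|W\|_{L^2}/\rho_{2h}(R)$. Therefore, for $\ell\ge1$,

$$\|W_\ell\|_\infty\le C\ell^{4h+d}\,\frac{\rho_\ell(R)}{\rho_{2h}(R)}\,\|W\|_{L^2}.$$

Put $L=\sqrt B\log^2T$. For $\ell>L$, Lemma D.1 gives

$$\frac{\rho_\ell(R)}{\rho_{2h}(R)}\le e^{-c\min(\ell,\ell^2/B)}\le e^{-c(\ell/L)\log^4T},\qquad\text{while}\qquad\ell^{4h+d}\le e^{C(\ell/L)\log^2T}.$$

Hence $\sum_{\ell>L}\|W_\ell\|_\infty\le\|W\|_{L^2}$. By the addition formula, the components of degree at most $L$ sum to at most $CL^{n/2}\|W\|_{L^2}$. ∎

### C.3 Proofs of Theorem 5.1 and Corollary 5.2

The upper bound follows from Theorem 4.2, and $M_2\ge h^{-1/4}M_1$ by definition. It remains to establish (B.9) with $\theta=2$. Fix $q$ and put $a_j=A_jq$. Keep $w$, $\nu$ and $\chi$ from Appendix B.4, and increase $\varrho$ by $T^{-9}$. This increase does not affect a final lower bound on $\varrho^2$ of order at least $1/T$.

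**Step 1: Separate wide and narrow heads.**

Let $\Upsilon=T^{(b_2-b_1)/(h+1)}$. For $h\le c\,h_T$ with $c$ small, $\Upsilon\ge\log^{12}T$. By the pigeonhole principle, some interval $(B,\Upsilon B)\subset[T^{b_1},T^{b_2}]$ contains no $\|a_j\|$. Call a head *wide* if $\|a_j\|\le B$ and *narrow* otherwise.

For each narrow head, take the cap around $u_j=a_j/\|a_j\|$ of Euclidean radius $\delta=\log^2T/\sqrt{\Upsilon B}$. The choice of $b_1,b_2$ ensures

$$T\delta^n\ge T^c,\qquad T\delta^{n+4}\le1.\tag{C.2}$$

With probability tending to one, every $u_j$ has a key within distance $\delta/2$. Each narrow head then puts total weight at most $T\exp(-\frac38\log^4T)$ outside its cap. Since $|c_j|\le\exp(\log^3T)$, we may write

$$w_i=W(k_i)/T+w_i'+w_i'',\qquad\|w''\|_1\le T^{-9}.$$

Here $w'$ is supported on keys in the caps, and $W$ lies in the deterministic space $\mathcal V$ spanned by the functions $e^{a_j\cdot k}$ of the wide heads.

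**Step 2: Pass to the population for the wide heads.**

Let $(g_l)$ be an orthonormal basis of $\mathcal V\subset L^2(\mu)$. Lemma C.1 gives $\sum_lg_l^2\le T^{1-c}$. So the expected squared Frobenius distance between the empirical Gram matrix and the identity is at most $hT^{-c}$. Also,

$$\mathbb E\sum_l\Big\|\frac1T\sum_ig_l(k_i)\delta_{k_i}-g_l\mu\Big\|_*^2\le\frac hT.$$

By Markov's inequality, with probability at least $1/2$, the following hold together with Step 1 and (B.8):

- The caps contain at most $ChT\delta^n$ keys.
- $\frac12\|W\|^2_{L^2}\le T^{-1}\sum_iW(k_i)^2\le\frac32\|W\|^2_{L^2}$ for all $W\in\mathcal V$.
- $\|T^{-1}\sum_iW(k_i)\delta_{k_i}-W\mu\|_*^2\le10h\|W\|_{L^2}^2/T$ for all $W\in\mathcal V$.

By Lemma C.1, the keys in the caps contribute at most

$$Ch\Upsilon^{-n/2}(\log T)^{4n}\|W\|_{L^2}^2\le\tfrac14\|W\|_{L^2}^2$$

to $T^{-1}\sum_iW(k_i)^2$. Outside the caps, $W(k_i)/T=w_i-w_i''$. It follows that

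$$\|W\|_{L^2}\le C\sqrt T\varrho,\qquad\|w'\|_2\le C\varrho,\qquad\|w'\|_1\le C\varrho\sqrt{hT\delta^n}.\tag{C.3}$$

Moreover, $\nu'=W\mu+\sum_iw_i'\delta_{k_i}-\delta_q$ satisfies $\|\nu'\|_*\le C\sqrt h\,\varrho$.

**Step 3: Use the sign pattern in every direction.**

Fix $e\in\mathbb S$. Take as nodes the sign changes of the marginal of $W$ along $e$, and a double node at $e\cdot u_j$ for each narrow head. If there is a wide head, add a double node at $e\cdot q$. By Proposition 5.3, there are $r\le2h$ nodes.

With $p_r$ as in Lemma D.2, the marginal of $p_r(W\mu-\delta_q)$ has one sign. On the caps, $|p_r|\le4^h\delta^2$. By (C.2) and (C.3), Lemma D.2 thus applies to $\nu'$ with $\epsilon\le4^h\delta^2\|w'\|_1\le C^h\varrho$.

For $g(s)=\cos(t(s-e\cdot q))$ with $0\le t\le M$, we have

$$\sum_{j\le2h}\|g^{(j)}\|_\infty/j!\le e^h(M/h)^{2h}.$$

Apply (B.1), and then average over $te=MU$. This gives

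$$\Big|\int\chi\,d\nu'\Big|\le C^hh^h(M/h)^{2h}\varrho.$$

Finally, $1=\int\chi W\,d\mu+\sum_iw_i'\chi(k_i)-\int\chi\,d\nu'$. The first two terms are at most $C\varrho\sqrt{T/M^n}$ by (C.3) and the bounds on $\chi$. This proves (B.9) with $\theta=2$, and Step 3 of Appendix B.4 gives $\mathcal E_h\ge cM_2^n/T$. ∎

For Corollary 5.2, only the divergence of the ratio remains. By monotonicity, it suffices to take $h=\lfloor c\,h_T\rfloor$ with $c\le1/4$. Then $h^{2h}\le\sqrt T$, so $M_2/h\ge T^{1/(8h+2n)}\to\infty$. The claim follows from Proposition 4.1. ∎

## D Technical Lemmas

**Lemma D.1 (Funk–Hecke formula; Amos, 1974).** *For $R>0$, the operator with kernel $e^{Rk\cdot k'}$ on $L^2(\mu)$ multiplies spherical harmonics of degree $\ell$ by*

$$\rho_\ell(R)=\Gamma(d/2)(2/R)^{d/2-1}I_{\ell+d/2-1}(R)\ \ge\ \frac{\Gamma(d/2)(R/2)^\ell}{\Gamma(\ell+d/2)},$$

*where $I$ is the modified Bessel function. The ratio $\rho_{\ell+1}(R)/\rho_\ell(R)$ is less than $(1+\ell/R)^{-1}$ and increases to one as $R\to\infty$.*

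**Lemma D.2.** *Let $\nu$ be a finite signed measure on $\mathbb S$, let $e\in\mathbb S$, and let $s_1,\dots,s_r\in[-1,1]$ be nodes, with repetitions allowed. Put $p_j(k)=\prod_{i\le j}(e\cdot k-s_i)$. Suppose that the image of $p_r\nu$ under $k\mapsto e\cdot k$ is within $\epsilon$, in total variation norm, of a measure of one sign. Then every smooth $g$ on $[-1,1]$ satisfies*

$$\Big|\int g(e\cdot k)\,d\nu\Big|\le\sum_{j=0}^r\frac{\|g^{(j)}\|_\infty}{j!}\Big(\Big|\int p_j\,d\nu\Big|+2\epsilon\Big).$$

*Proof.* With $s=e\cdot k$, Newton's interpolation formula reads

$$g(s)=\sum_{j<r}g[s_1,\dots,s_{j+1}]\,p_j(k)+g[s_1,\dots,s_r,s]\,p_r(k).$$

A divided difference of order $j$ is at most $\|g^{(j)}\|_\infty/j!$ in absolute value. By assumption, the image of $p_r\nu$ has total variation at most $|\int p_r\,d\nu|+2\epsilon$. Integrating against $\nu$ proves the lemma. ∎
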